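\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{Estimating the Hellinger loss of the Grenander estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, Grenander estimator, loss estimation, honest confidence ball, minimax rate.}

\begin{document}
\begin{abstract}
We show that the Hellinger loss of the Grenander estimator can be recovered from the sample, without smoothness assumptions.
An exact distribution-free identity gives a finite-sample confidence ball based on the number of steps of the estimator. At every non-increasing density its radius is of the order of the realized loss.
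Our main result is an estimator of the loss with an observable error bound, valid for all non-increasing densities.
It yields an honest ball for which, under a weak moment condition, the ratio of radius to loss tends to one.
For densities bounded away from zero and infinity the squared loss is estimated at rate $n^{-7/9}$, and this rate is minimax.
\end{abstract}
\maketitle

\section{Introduction}
The maximum likelihood estimator $\hat f_n$ of a non-increasing density $f$ was found by Grenander~\cite{gre}.
The study of its global error began with the asymptotic normality of the $L_1$-distance~\cite{gro85,ghl}, which was later carried over to $L_p$-distances and to other models~\cite{kl,durot}.
Lopuha\"a and Musta~\cite{lm} treated the Hellinger distance $H$.
They showed that, if $f$ is smooth and positive on $[0,1]$ with $f'<0$, then $\sqrt n\{H(\hat f_n,f)-\tilde\mu n^{-1/3}\}$ has a normal limit whose variance is the same for all $f$.

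A limit law with a known variance comes close to a confidence statement about the loss.
The obstacle is the centering: $\tilde\mu^2$ is a multiple of $\int|f'|^{2/3}f^{-1/3}$, and without smoothness even the order of the error depends on $f$ (see \cite{birge,cator}, and \cite{shang} for regression).
This raises the question whether the data themselves reveal the size of $H(\hat f_n,f)$, and how precisely.

Some partial answers are known.
In Gaussian isotonic regression, Meyer and Woodroofe~\cite{mw} used Stein's formula to bound the risk by the expected number $\hat k$ of constant pieces of the fit.
In the same model Bellec~\cite{bellec} constructed honest confidence balls with squared radius of order $\{\hat k\log(en/\hat k)+\log(n/\alpha)\}/n$, so that a logarithmic factor is lost.
For smooth densities, Groeneboom~\cite{gro11} proved that the number of steps of $\hat f_n$ is asymptotically normal, and related its mean to the constant in the $L_2$-risk.
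The pieces of the fit have also been used for pointwise intervals~\cite{dhz}.
Confidence balls built from loss estimates go back to~\cite{li}; see~\cite{rv} for smoothness classes.
We know of no such result for the Hellinger loss of the Grenander estimator.

Write $L_n=nH^2(\hat f_n,f)$ and let $D_n$ be the number of steps of $\hat f_n$. We prove three results.
First, for every $n$ and every non-increasing density on $(0,\infty)$,
\[
\p(L_n\ge 1.7D_n+x)\le \tfrac12e^{-x},\qquad x\ge0,
\]
and conversely $D_n/L_n$ is bounded in probability, uniformly in $n$ and $f$.
Second, we construct a statistic $\hat L_n$ and an observable bound for $|\hat L_n-L_n|$ that holds for all such densities.
If the observations have one finite moment of positive order and one of negative order, then $\hat L_n/L_n\to1$ in probability.
The density may be unbounded, have unbounded support, or have jumps, flat pieces and singular parts.
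Third, for densities bounded away from zero and infinity the error of $\hat L_n$ is $O_P(n^{2/9})$, and no statistic does better uniformly.
The fluctuations of $L_n$ described in~\cite{lm} are of the smaller order $n^{1/6}$, so that theorem cannot be made into a uniformly valid confidence interval of matching length without prior bounds on the smoothness.

The proofs start from an exact identity which replaces Stein's formula.
It resembles Efron's identity for random convex hulls~\cite{efron} and its Poisson versions~\cite{last}.
It leads to an expansion of the kind proposed by Akaike~\cite{akaike} for parametric models: $4L_n$ is close to $D_n$ minus the log-likelihood ratio.
The only unknown in this expansion is the log-likelihood of the true density.
We estimate it from spacings, in the manner of~\cite{vasicek}, on a recursively chosen partition; recursive partitions for monotone densities also appear in~\cite{dr}.

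Section~\ref{sec:prep} contains the identity and the expansion.
The three results are proved in Section~\ref{sec:main}, and Section~\ref{sec:disc} comments on their scope.

\section{Definitions and preparatory results}\label{sec:prep}
Let $\cF$ be the class of left-continuous non-increasing densities on $(0,\infty)$.
Let $X_1,\dots,X_n$ be a sample from $f\in\cF$, with distribution function $F$ and empirical distribution function $F_n$.
The Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant $\hat F_n$ of $F_n$. Put
\[
L_n=nH^2(\hat f_n,f)=\frac n2\int\Big(\sqrt{\hat f_n}-\sqrt f\Big)^2,\qquad
\cV=\{i:\hat F_n(X_i)=F_n(X_i)\},\qquad D_n=|\cV|.
\]
We call $X_i$ a vertex if $i\in\cV$. Almost surely $D_n$ is the number of positive values of $\hat f_n$.

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $f$.
\emph{All $O_P$-statements are uniform}: $Y=O_P(Z)$ means that for each $\alpha>0$ there is a $C_\alpha$ such that $\p(|Y|>C_\alpha Z)\le\alpha$ for all $n$ and all $f$ under consideration. Here $Z$ may be random.

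We mostly work on the uniform scale. Let $Q=F^{-1}$, $U_i=F(X_i)$ and, for $0<u<1$,
\[
\ell(u)=-\log f(Q(u)),\qquad q(u)=\frac{\hat f_n(Q(u))}{f(Q(u))},\qquad q_i=q(U_i),\qquad \rho_i=q_i\1_{\{i\notin\cV\}}.
\]
Then $\ell$ is non-decreasing, $\int_0^1q=1$ and $L_n=\frac n2\int_0^1(\sqrt q-1)^2=n-n\int_0^1\sqrt q$.
Let $N$ be the counting measure of the $U_i$ and $\nu(\mathrm du)=N(\mathrm du)-n\dd u$.
The min-max formula for $\hat f_n$ reads
\begin{equation}\label{minmax}
q(u)=\inf_{0\le s<u}\ \sup_{u\le t<1}\ \frac{N(s,t]}{n\int_s^te^{\ell(v)-\ell(u)}\dd v},
\end{equation}
where the infimum and supremum may be interchanged. We use two classical facts.
By Daniels' theorem~\cite{daniels}, the empirical distribution function $G_k$ of $k$ uniform variables satisfies $\p(\sup_sG_k(s)/s>y)=1/y$ for $y\ge1$.
Further, for an interval $J\subset[0,1]$ with $n|J|\ge1$ and every $p<\infty$,
\begin{equation}\label{emp}
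\Big\|\sup_{J'\subset J}|\nu(J')|\Big\|_p\le C_p(n|J|)^{1/2},
\end{equation}
where $J'$ ranges over intervals (condition on $N(J)$ and use the Dvoretzky--Kiefer--Wolfowitz inequality).

We begin with the identity.

\begin{lemma}\label{le:identity}
Let $S\subset\{1,\dots,n\}$ have $k\ge1$ elements, and let $\varphi\ge0$ be measurable. Then
\begin{equation}\label{id1}
\E\Big[\varphi\big((\hat F_n(X_i))_{i\in S}\big)\prod_{i\in S}\rho_i\ \Big|\ X_j,\ j\notin S\Big]=\int_{A_k}\varphi(u)\dd u,
\end{equation}
where $A_k=\{u\in(0,1)^k:u_{(j)}\ge j/n\text{ for all }j\}$. Consequently,
\begin{equation}\label{id2}
\E\sum_{i=1}^n(\rho_i-1)=-1,\qquad \E\prod_{i=1}^n(1-t+t\rho_i)=1-t,\quad 0\le t\le1.
\end{equation}
\end{lemma}

\begin{proof}
For $k=n$ both sides of \eqref{id1} vanish, because the largest observation is a vertex.
Let $k<n$, and let $y_1<\dots<y_{n-k}$ be the observations on which we condition.
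If $S\cap\cV=\emptyset$, then all $X_i$, $i\in S$, lie in $(0,y_{n-k})$, where $f>0$.
Moreover, $\hat F_n$ then belongs to the finite set $\mathcal G$ of concave piecewise linear distribution functions with $G(0)=0$, knots among the $y_j$, last knot $y_{n-k}$, and values in $n^{-1}\mathbb Z$ at the knots.
The denominators of the $\rho_i$ cancel the density of $(X_i)_{i\in S}$. After the substitution $u_i=G(x_i)$, the left side of \eqref{id1} is therefore
\[
\sum_{G\in\mathcal G}\int_{A(G)}\varphi(u)\dd u.
\]
Here $A(G)$ is the set of $u$ for which the sample completed by $x_i=G^{-1}(u_i)$ has least concave majorant $G$ and no $x_i$ is a vertex.
We show that, up to null sets, the $A(G)$ partition $A_k$.

We may assume that no $nu_i$ is an integer. Then $G(x_i)\ne F_n(x_i)$ automatically.
Define $\psi(s)=ns-\#\{i:u_i\le s\}$ on $[0,1]$, so that
\[
n\{G(x)-F_n(x)\}=\psi(G(x))-\#\{j:y_j\le x\}.
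\]
Let $s_j=\sup\{s:\psi(s)<j\}$ for $1\le j\le n-k$.
As $\psi$ is right-continuous and jumps only downwards, $\psi(s_j)=j$ and $s_1<\dots<s_{n-k}=1$.
Hence $G\ge F_n$ if and only if $\psi\ge0$ and $G(y_j)\ge s_j$ for all $j$.
If $\psi(s)=j$, then $ns$ is an integer, so $\psi$ does not jump at $s$, and $s\le s_j$.
Thus, when $G\ge F_n$, equality holds at $y_j$ exactly if $G(y_j)=s_j$.
A majorant in $\mathcal G$ is the least one if and only if it touches $F_n$ at all of its knots.
We conclude that $u\in A(G)$ if and only if $\psi\ge0$ and $G$ is the least concave majorant of the origin and the points $(y_j,s_j)$.
That majorant is determined by $u$ and belongs to $\mathcal G$, while $\psi\ge0$ means $u\in A_k$. This proves \eqref{id1}.

By Daniels' theorem $A_k$ has volume $1-k/n$, so $\E\prod_{i\in S}\rho_i=1-|S|/n$ for every $S$.
Expanding the product gives \eqref{id2}.
\end{proof}

Let $\tilde F_n$ and $\tilde q$ be the versions of $\hat F_n$ and $q$ obtained when $X_1$ is replaced by an independent copy.

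\begin{lemma}\label{le:det}
We have $\|\tilde F_n-\hat F_n\|_\infty\le1/n$ and $\rho_1\le2\tilde q(U_1)$. For non-decreasing $\varphi$ on $(0,\infty)$,
\begin{equation}\label{dom}
n\int_{\{q>0\}}q\,\varphi(q)\dd u\le\sum_{i=1}^n\varphi(q_i).
\end{equation}
\end{lemma}

\begin{proof}
Taking the least concave majorant is a contraction for the supremum norm, which gives the first claim.
If $1\notin\cV$, let $b$ be the first vertex to the right of $X_1$.
For $0\le a<X_1$ we have $F_n(b)-F_n(a)\ge\hat f_n(X_1)(b-a)$.
The interval $(a,b]$ contains at least two observations, so it keeps at least half of them when $X_1$ is removed.
The second claim now follows from the min-max formula.

Let $a<b$ be consecutive vertices, counting the origin as one, and let $x_1<\dots<x_m=b$ be the observations in $(a,b]$.
Cut $(a,b]$ into $m$ equal parts. Each has mass $1/n$ under $\hat f_n$.
Since $\hat F_n\ge F_n$, the $j$th part lies to the left of $x_j$, so $\hat f_n/f\le\hat f_n(x_j)/f(x_j)$ on it.
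Summing over all parts gives \eqref{dom}.
\end{proof}

Next we attach a partition to $f$ and $n$.
For an interval $J$ with endpoints $a<b$ put $m_J=n|J|$, and let $\omega(J)=\ell(b)-\ell(a)$ if $0<a<b<1$ and $\omega(J)=\infty$ otherwise.
Write $3J$ and $5J$ for the concentric enlargements.
A dyadic interval $J\subset[0,1)$ is \emph{rough} if
\[
m_J\ge1\quad\text{and}\quad m_J\,\omega(3J)^2>1.
\]
The interval $[0,1)$ is rough, and so is the parent of a rough interval.
The maximal dyadic intervals that are not rough form a partition $\cJ$ of $[0,1)$, and they satisfy $m_J\ge1/2$.
We call $J\in\cJ$ \emph{regular} if $m_J\ge1$; then $\omega(3J)\le m_J^{-1/2}$. Put
\[
d=|\cJ|,\qquad w=\sum_{J\in\cJ}m_J^{-1/2}.
\]
There are $d-1$ rough intervals.
Call a dyadic interval \emph{heavy} if $m_J\ge1$ and $1/3<m_J^{1/2}\omega(J)<\infty$.
If $J$ is rough and $\omega(3J)<\infty$, then one of the three thirds of $3J$ is heavy.
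Finally, for $n\ge4$, define
\[
V_n=\ell(U_{(n-1)})-\ell(U_{(1)}),\qquad W_n=1+\log_+\frac{X_{(n)}-X_{(n-1)}}{X_{(1)}}.
\]
Of these four quantities only $W_n$ is observable.

\begin{lemma}\label{le:dw}
We have $\log_2n\le d\le n^{1/3}w^{2/3}$, $1\le w\le2d$, and $w+V_n=O_P(W_n)$.
\end{lemma}

\begin{proof}
The intervals $[0,2^{-j})$ with $2^j\le n$ are rough, which gives the two lower bounds.
The upper bounds follow from H\"older's inequality with $\sum m_J=n$, and from $m_J\ge1/2$.

Let $A\ge1$ and $J_A=[A/n,1-A/n]$. If $n\le2A$, then $w\le CA$.
Otherwise, use $w\le C\sum_{J\text{ rough}}m_J^{-1/2}$.
In each generation at most $6A$ rough intervals have $3J\not\subset J_A$, and together they contribute at most $CA$.
The others contribute at most three times
\[
\sum_{J\subset J_A\text{ heavy}}m_J^{-1/2}=\int\sum_{u\in J\subset J_A,\ J\text{ heavy}}\frac{1}{m_J^{1/2}\omega(J)}\dd\ell(u)\le C\omega(J_A),
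\]
because $m_J^{1/2}\omega(J)$ exceeds $1/3$ and grows by a factor of at least $\sqrt2$ from child to parent.
With probability at least $1-3/A$ we have $J_A\subset[U_{(1)},U_{(n-1)}]$. Hence $w=O_P(1+V_n)$.
By monotonicity of $f$,
\[
V_n\le\log\frac{X_{(n)}-X_{(n-1)}}{X_{(1)}}+\log\frac{U_{(1)}}{U_{(n)}-U_{(n-1)}},
\]
and the last term has the standard logistic distribution.
\end{proof}

For $J\in\cJ$ let $Z_J=\sup_J|q-1|$, and let $D_J$ be the number of $i\in\cV$ with $U_i\in J$.

\begin{lemma}\label{le:local}
For regular $J$, $p<\infty$ and $r=1,2$,
\[
\|Z_J\|_p\le C_pm_J^{-1/2},\qquad \E\Big|\int_J(q-1)^r\dd\nu\Big|\le Cm_J^{(1-r)/2}.
\]
For every $J\in\cJ$ we have $\E D_J\le C$. In particular, $\E D_n\le Cd$.
\end{lemma}

\begin{proof}
Let $u_0<u_1$ be the endpoints of $3J$. By \eqref{minmax}, for $u\in J$,
\[
e^{-\omega(3J)}\inf_{|J|\le s\le u_1}\frac{N(u_1-s,u_1]}{ns}\le q(u)\le e^{\omega(3J)}\sup_{|J|\le s\le1-u_0}\frac{N(u_0,u_0+s]}{ns}.
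\]
Both ratios are reverse martingales in $s$ with mean one, so Doob's inequality and \eqref{emp} give the bound for $Z_J$.
On $J$, the function $q$ is the product of a non-increasing function and a non-decreasing function with values in $[1,e^{\omega(J)}]$.
Its total variation on $J$ is therefore at most $C(Z_J+m_J^{-1/2})$.
Integration by parts, \eqref{emp} and the Cauchy--Schwarz inequality give the second bound.

If $J$ is not regular, then $\E D_J\le m_J<1$. Let $J$ be regular, and let $a<b$ be the endpoints of $Q(J)$.
Apply \eqref{id1} with $S=\{1\}$, conditionally also on the copy of $X_1$, to the indicator of $(\tilde F_n(a)+1/n,\tilde F_n(b)-1/n)$.
By Lemma~\ref{le:det}, $\hat F_n(X_1)$ can lie in this interval only if $U_1\in J$. Hence
$\E\sum_i\rho_i\1_J(U_i)\ge n\E\int_Jq\dd u-2$, that is,
\[
\E\sum_{i\in\cV}q_i\1_J(U_i)\le2+\E\int_Jq\dd\nu=2+\E\int_J(q-1)\dd\nu\le C.
\]
It remains to note that $D_J\le2\sum_{i\in\cV}q_i\1_J(U_i)+4N(J)Z_J^2$.
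\end{proof}

The next lemma bounds the realized loss from below.

\begin{lemma}\label{le:lower}
We have $d=O_P(L_n)$.
\end{lemma}

\begin{proof}
Fix $\alpha>0$. We will choose a large $A$, and then a large $m_1\ge100$ and a small $\eta_1\le1/20$, depending only on $\alpha$.
Constants in this proof may depend on these choices, except in \eqref{peel}.
Since $L_n\ge n(1-U_{(n)})/2$, we have $1=O_P(L_n)$, so any family of intervals of bounded size can be ignored.
In particular, we may restrict attention to $|J|\le\eta_1$, and assume that each of the two families below is large.
Write $P$ for the parent of $J$. It is rough.

First consider the $J\in\cJ$ with $m_J\le m_1$. All but boundedly many have $5P\subset(0,1)$, and we can select a fixed proportion of them for which the intervals $5P$ are disjoint.
The events $\{N(5P)=0\}$ have probability at least $e^{-20m_1}$ and are negatively correlated.
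By Chebyshev's inequality, a fixed proportion of them occurs with probability at least $1-\alpha$.
If $N(5P)=0$, then $q$ is a constant multiple of $e^\ell$ on $5P$.
Since $\omega(3P)>(2m_1)^{-1/2}$, we get $|\sqrt q-1|\ge c$ throughout the first or the last fifth of $5P$.
That fifth has length at least $1/n$ and so contributes at least $c$ to $L_n$.

Now consider the $J\in\cJ$ with $m=m_J>m_1$, and let $k$ be their number. Put $\eta=|J|$ and $\delta=m^{-1/2}$.
We have $\omega(J)\le\delta$ and $\omega(3P)>2\delta/3$.
The midpoint of $J$ cuts $3P$ into two parts, one of which has $\omega\ge\delta/3$.
Suppose it is the left part, and let $t$ be the left endpoint of the last quarter of $J$.
For $u$ in the third quarter, $e^{\ell(v)-\ell(u)}$ is at most $1+2\delta$ on $J$, at most $1$ to the left of $J$, and at most $1-\delta/4$ for $0<v<t-4\eta$. Thus
\[
n\int_{t-s}^{t+\eta/4}e^{\ell(v)-\ell(u)}\dd v\le \frac m4+3\sqrt m+\Big(1-\frac\delta4\Big)ns,\qquad 0\le s\le t.
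\]
Define the events
\begin{align*}
\Omega_J&=\big\{A+4\le m^{-1/2}\nu(t,t+\eta/4]\le A+5\big\},\\
\Omega_J'&=\big\{|\nu(t-s,t]|\le A\sqrt m+\delta ns/8\text{ for all }0\le s\le t\big\}.
\end{align*}
On their intersection $N(t-s,t+\eta/4]\ge m/4+4\sqrt m+(1-\delta/8)ns$, and \eqref{minmax} gives $q\ge1+\delta/8$ on the third quarter of $J$.
If it is the right part that has $\omega\ge\delta/3$, reflect the construction and replace $\nu$ by $-\nu$ in $\Omega_J$.
The integral is then at least $m/4-2\sqrt m+(1+\delta/4)ns$ and the count is at most $m/4-4\sqrt m+(1+\delta/8)ns$, so $q\le1-\delta/10$ on the second quarter.
In both cases $J$ contributes at least $c$ to $L_n$ on $\Omega_J\cap\Omega'_J$.

Condition on the count that defines $\Omega_J$. On $\Omega_J$, the remaining points are uniform outside that quarter, with an intensity that differs from $n$ by at most $2(A+5)\eta\delta n\le\delta n/16$, if $\eta_1$ is small.
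Applying \eqref{emp} to these points on the ranges $s\le2^j\eta$ gives, with absolute constants,
\begin{equation}\label{peel}
\p\big((\Omega_J')^c\mid\Omega_J\big)\le C\sum_{j\ge0}\frac{2^j}{(A+2^j)^2}\le\frac CA.
\end{equation}
The events $\Omega_J$ concern counts in disjoint intervals.
By the bivariate central limit theorem, as $m_1\to\infty$ and $\eta_1\to0$, their probabilities tend uniformly to some $p=p(A)>0$, and those of their pairwise intersections tend to $p^2$.
So we can arrange that at least $kp/2$ of them occur with probability at least $1-\alpha$.
By \eqref{peel} and Markov's inequality, for large $A$, at most $kp/4$ of the events $\Omega_J\setminus\Omega_J'$ occur with probability at least $1-\alpha$.
Then $L_n\ge ckp$.
\end{proof}

We can now link the loss to the log-likelihood ratio. The two extreme observations are left out of the latter.

\begin{lemma}\label{le:aic}
For $n\ge4$,
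\[
4L_n=D_n-\sum_{i=2}^{n-1}\log\frac{\hat f_n(X_{(i)})}{f(X_{(i)})}+O_P\big(\sqrt{dw}+V_n\big).
\]
\end{lemma}

\begin{proof}
Call $J\in\cJ$ \emph{good} if it is regular and $Z_J\le1/2$, and \emph{bad} otherwise. Let $\cB$ be the union of the bad intervals.
By Lemma~\ref{le:local},
\begin{equation}\label{bad}
\E\big[(m_J+N(J))\1_{\{J\text{ bad}\}}\big]\le Cm_J^{-2},\qquad\text{so that}\qquad \E\big[n|\cB|+N(\cB)\big]\le Cw.
\end{equation}
Since $\tilde q$ is independent of $U_1$, Lemma~\ref{le:det} gives
\begin{equation}\label{large}
\E\sum_i\rho_i\1_{\{\rho_i>4\}}\le2n\E\int q\1_{\{q>2\}}\dd u\le2\E N(\cB)\le Cw.
\end{equation}

Put $\xi_i=\rho_i-1$ and $t=1/(2\sqrt d)$. We have $x-\log(1+x)\le x^2$ for $x\ge-1/2$, and therefore
\[
\sum_i\xi_i\le\frac1t\log\prod_i(1+t\xi_i)+t\sum_i\xi_i^2\1_{\{\rho_i\le4\}}+\sum_i\rho_i\1_{\{\rho_i>4\}}.
\]
By \eqref{id2}, the positive part of the logarithm has mean at most one.
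The sum of squares is at most $D_n+9N(\cB)+\sum_{J\text{ regular}}N(J)Z_J^2$, which has mean at most $Cd$.
Hence $\E(\sum\xi_i)_+\le C(\sqrt d+w)$. As $\E\sum\xi_i=-1$ and $1\le w\le2d$, it follows that $\E|\sum\xi_i|\le C\sqrt{dw}$.

Let $\sum'$ denote summation with the two extreme observations omitted.
Since $D_n+\sum\xi_i=\sum_{i\notin\cV}(q_i-1)$, we can write $4L_n+\sum'\log q_i-D_n=\sum\xi_i+\sum_JT_J$, where
\[
T_J=2n\int_J(\sqrt q-1)^2\dd u+\sideset{}{'}\sum_{U_i\in J}\log q_i-\sum_{U_i\in J,\ i\notin\cV}(q_i-1).
\]
On the good intervals, restoring the omitted terms costs at most $2\log2$ in total. After this, Taylor expansion gives
\[
|T_J|\le\frac12\Big|\int_J(q-1)^2\dd\nu\Big|+C(m_J+N(J))Z_J^3+D_JZ_J,
\]
and $D_JZ_J\le m_J^{-1/4}D_J+N(J)\1\{Z_J>m_J^{-1/4}\}$.
By Lemma~\ref{le:local}, the expected total contribution of the good intervals is at most $C\sum_Jm_J^{-1/4}\le C\sqrt{dw}$.

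On the bad intervals, the first and third terms of $T_J$ contribute at most $Cw$ in absolute mean, by \eqref{bad} and \eqref{large}.
For the second term let $U_i^-$ be the order statistic preceding $U_i$.
Taking $s=U_i^-$ in \eqref{minmax} for an upper bound and $t=U_i$ for a lower bound, we find $|\log q_i|\le\ell(U_i)-\ell(U_i^-)+\zeta_i$, with
\[
\zeta_i=\log\Big(1+\frac1{n(U_i-U_i^-)}+\sup_{s>0}\frac{N(U_i,U_i+s]}{ns}+\sup_{0<s\le U_i}\frac{ns}{N(U_i-s,U_i]}\Big).
\]
Set $\zeta_i=0$ for the smallest observation.
Given $U_i$, each of the three random terms exceeds $y\ge1$ with probability at most $C/y$.
This follows, respectively, from a union bound, from Daniels' theorem, and from Chernoff's bound at the points $s=jy/n$, $j\ge1$.
Thus $\E[\zeta_i^2\mid U_i]\le C$. By the Cauchy--Schwarz inequality and \eqref{bad},
\[
\E\sum_i\zeta_i\1_\cB(U_i)\le C\sum_J(m_J\cdot m_J^{-2})^{1/2}=Cw.
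\]
Finally, $\sum'\{\ell(U_i)-\ell(U_i^-)\}=V_n$.
\end{proof}

\section{Main results}\label{sec:main}
The first theorem shows that the number of steps determines the order of the loss.

\begin{theo}\label{th:ball}
For all $n\ge1$, $f\in\cF$ and $x\ge0$,
\begin{equation}\label{tail}
\p\big(L_n\ge(1+\log2)D_n+x\big)\le\tfrac12e^{-x}.
\end{equation}
Moreover, $c\,\E D_n\le\E L_n\le\frac32\E D_n$, and the ratio of any two of $L_n$, $D_n$ and $\E L_n$ is $O_P(1)$.
\end{theo}

\begin{proof}
By \eqref{dom} with $\varphi(y)=-y^{-1/2}$, we have $\sum_iq_i^{-1/2}\le n-L_n$. Hence
\[
L_n-D_n\le\sum_{i\notin\cV}(1-\rho_i^{-1/2})\le\frac12\sum_{i\notin\cV}\log\rho_i\le\sum_{i\notin\cV}\log\frac{1+\rho_i}2=D_n\log2+\log\prod_{i=1}^n\frac{1+\rho_i}2.
\]
The product has mean $1/2$ by \eqref{id2}, and Markov's inequality gives \eqref{tail}.
The same chain gives $2(L_n-D_n)\le\sum_{i\notin\cV}(\rho_i-1)$, and the right side has mean $\E D_n-1$. So $\E L_n\le\frac32\E D_n$.
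Lemma~\ref{le:local} gives $\E D_n\le Cd$, and Lemma~\ref{le:lower} gives $d=O_P(L_n)$, whence $\E L_n\ge cd$.
Together with $L_n=O_P(D_n)$, from \eqref{tail}, these imply the remaining claims.
\end{proof}

To determine the loss more precisely, Lemma~\ref{le:aic} tells us to estimate
$S_n=\sum_{i=2}^{n-1}\log f(X_{(i)})$. Let $n\ge4$.
For $m=1,2,4,\dots$, cut the set of ranks $\{2,\dots,n-1\}$ from the left into blocks of $m$ elements, the last one possibly shorter. These are the \emph{cells of level $m$}.
We stop at the first level with a single cell, the root. A cell of level $m\ge2$ has one or two children.
A cell is \emph{full} if it has $m$ elements, and \emph{interior} if it has full neighbours $I^-$ and $I^+$ of the same level to its left and right.
For $I=\{a+1,\dots,b\}$ write $|I|=b-a$ and $\Delta X_I=X_{(b)}-X_{(a)}$.

Fix a constant $\kappa$. A cell of level $m$ is \emph{flagged} if it is not interior, or if
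\[
\sqrt m\,\log(\Delta X_{I^+}/\Delta X_{I^-})>\kappa.
\]
It is \emph{active} if $m\ge\kappa^2$ and it and all its ancestors are flagged. We build a partition in two stages.
\begin{enumerate}
\item Start from the root. Going down level by level, split every active cell, and its neighbours of the same level, into their children. Let $K_n$ be the size of the resulting partition.
\item Let $M$ be the smallest power of two with $M\ge K_n^{1/3}$. Split all cells for $\log_2M$ further generations, or until level one is reached. Call the result $\cP$.
\end{enumerate}
With $\Psi$ the digamma function, define
\begin{gather*}
\hat S_n=\sum_{I\in\cP}|I|\big\{\Psi(|I|)-\Psi(n+1)-\log\Delta X_I\big\},\qquad
\hat L_n=\frac14\Big(D_n+\hat S_n-\sum_{i=2}^{n-1}\log\hat f_n(X_{(i)})\Big),\\
\Delta_n=K_n^{2/3}+(K_nW_n)^{1/2}+W_n.
\end{gather*}
All three depend on the sample only.

\begin{theo}\label{th:main}
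Let $\kappa$ be a sufficiently large absolute constant. For every $\alpha>0$ there is a $C_\alpha$ such that, for all $n\ge4$ and all $f\in\cF$,
\[
\p\big(|\hat L_n-L_n|\le C_\alpha\Delta_n\big)\ge1-\alpha.
\]
Moreover, $K_n/L_n$ and $L_n/K_n$ are $O_P(1)$, and $K_n=O_P(n^{1/3}W_n^{2/3})$.
\end{theo}

\begin{proof}
The \emph{span} of $I=\{a+1,\dots,b\}$ is $[U_{(a)},U_{(b)}]$. Let $\Delta U_I$ be its length and $\omega_I=\ell(U_{(b)})-\ell(U_{(a)})$.
For a full cell of level $m$ put $y_I=n\Delta U_I/m$ and $z_I=\sqrt m|\log y_I|$.
Since $\Delta U_I/\Delta X_I$ is an average of $f$, an interior cell satisfies
\begin{equation}\label{sandwich}
\omega_I\le\log\frac{\Delta X_{I^+}}{\Delta X_{I^-}}-\log\frac{y_{I^+}}{y_{I^-}}\le\omega_{I^-}+\omega_I+\omega_{I^+}.
\end{equation}
Let $K'$ be the number of active cells. At each level $m\ge\kappa^2$ the leftmost cell is active and has two children, and at most one cell has a single child. Hence
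\begin{equation}\label{KK}
K_n\le1+3K',\qquad K'\le2K_n,\qquad \log_2n\le K_n+2\log_2\kappa+2.
\end{equation}

Carry out the splits one at a time, counting only those that produce two children. Each reveals one more order statistic.
The children of an active cell and their neighbours have all been produced before their level is processed.
So the next split is always determined by the order statistics already revealed.
By the Markov property of order statistics, given the past, the $U_i$ strictly inside the current spans are independent uniform samples on those spans.
In particular, a split into $r$ and $s$ elements divides the span in proportions $B$ and $1-B$, where $B$ is conditionally $\mathrm{Beta}(r,s)$.
We will use the following case of the H\'ajek--R\'enyi--Chow inequality~\cite{chow}: if a martingale $(Y_j)$ starts at zero and its increments have variance at most $C$, then
\begin{equation}\label{HR}
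\sup_{j\ge1}j^{-2/3}|Y_j|=O_P(1).
\end{equation}

\emph{Step 1: the noise in the first stage.}
Let $\mathcal T$ be the set of full cells that appear during the first stage.
If $I\in\mathcal T$ has level $m$ and a full parent $P$, put $\epsilon_I=\sqrt m|\log(y_I/y_P)|$, so that $z_I\le2^{-1/2}z_P+\epsilon_I$. Otherwise put $\epsilon_I=z_I$.
A cell has at most two children, so Minkowski's inequality for sums over $\mathcal T$ gives
\[
\Big(\sum z_I^4\Big)^{1/4}\le2^{-1/4}\Big(\sum z_I^4\Big)^{1/4}+\Big(\sum\epsilon_I^4\Big)^{1/4}.
\]
The full cells without a full parent form a deterministic family with at most one member per level.
For each of them $\Delta U_I$ is $\mathrm{Beta}(m,n+1-m)$, so $\E z_I^4\le C$. They contribute $O_P(\log n)=O_P(d)$ to $\sum\epsilon_I^4$.
Every other $\epsilon_I$ is, given the past at the time it is produced, distributed as $\sqrt m|\log2B|$ with $B\sim\mathrm{Beta}(m,m)$. This variable has a bounded eighth moment.
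There are $K_n-1$ splits, so by \eqref{HR} these cells contribute at most $CK_n+O_P(1)K_n^{2/3}\le2CK_n+O_P(1)$. Therefore
\begin{equation}\label{noise}
\sum_{I\in\mathcal T}z_I^4\le C_0K_n+O_P(d),
\end{equation}
where $C_0$ does not depend on $\kappa$.

\emph{Step 2: $K_n=O_P(d)$.}
At most three cells per level are not interior, which accounts for at most $Cd$ active cells.
The number of active interior cells with $\max(z_{I^-},z_I,z_{I^+})>\kappa/4$ is at most $3(4/\kappa)^4\sum_{\mathcal T}z_I^4$.

Let $I$ be any other active cell, of level $m$, and let $\kappa\ge2$.
By \eqref{sandwich}, the combined span of $I^-$, $I$ and $I^+$ has $\omega>m^{-1/2}$. As $m\ge\kappa^2$, its length is at most $3e^{1/4}m/n\le4m/n$.
At most eight full cells have $4m>n$.
If $4m\le n$, then for every $i\in I$ the dyadic interval $J\ni U_{(i)}$ with $4m\le m_J<8m$ is rough, since $3J$ contains the combined span.
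So the number of these cells is at most $8+8\sum_{J\text{ rough}}N(J)/m_J$, which has mean $8d$.

By \eqref{KK} and \eqref{noise}, $K_n\le9(4/\kappa)^4C_0K_n+O_P(d)$.
We fix $\kappa$ so that the coefficient is at most $1/2$, and obtain $K_n=O_P(d)$.

\emph{Step 3: $d=O_P(K_n)$.}
At most four rough intervals per generation have $\omega(3J)=\infty$. In view of \eqref{KK}, it suffices to bound the number of heavy intervals.
Let $A\ge14\kappa$. For a heavy $J$ with left endpoint $u$, let $m$ be the power of two in $[A^2m_J,2A^2m_J)$, and put $\tau=m_J^{-1/2}/100$.
Discard $J$ if it lies within distance $m/n$ of $0$ or $1$. This removes at most $CA^2\log n\le CA^2K_n$ intervals.
For a remaining $J$, apply \eqref{emp} at the scales $2^jm/n$, $j\ge0$. With probability at least $1-C/(\tau^2m)\ge1-C/A^2$,
\begin{equation}\label{event}
|\nu(J')|\le\tau ns\quad\text{for all }s\ge m/n\text{ and all intervals }J'\subset[u-s,u+s]\cap[0,1].
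\end{equation}

Suppose that \eqref{event} holds. Then $J\subset[U_{(1)},U_{(n-1)}]$ and $N(J)<m$, so $J$ is covered by the spans of at most two cells of level $m$.
One of these, say $I$, has $\omega_I>m_J^{-1/2}/6$.
Let $I'$ be $I$ or an ancestor of $I$, of level $m'$.
By \eqref{event}, the spans of $I'$ and its neighbours lie within distance $4m'/n$ of $u$.
Another application of \eqref{event} shows that $\Delta U_I\le2m/n$, and that $|y-1|\le4\tau$ for the full neighbours of $I'$.
If $I'$ is interior, then by \eqref{sandwich} its test statistic is at least
\[
\sqrt{m'}\,(\omega_I-9\tau)\ge A(1/6-9/100)>\kappa.
\]
So $I$ is active. An active cell can be obtained in this way from at most $4A^2+2$ intervals $J$.
By Markov's inequality, with probability at least $1-C/A^2$, \eqref{event} holds for at least half of the remaining $J$.
Their number is then at most $CA^2K'$, and the claim follows.

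\emph{Step 4: the error of $\hat S_n$.}
For $i\in I\in\cP$ let $e_i=\log\{f(X_{(i)})\Delta X_I/\Delta U_I\}$. Then
\[
S_n-\hat S_n=Y(\cP)+\sum_{i=2}^{n-1}e_i,\qquad Y(\cP)=\sum_{I\in\cP}|I|\big\{\log\Delta U_I-\Psi(|I|)+\Psi(n+1)\big\}.
\]
For the partition consisting of the root alone, $Y$ has mean zero and variance at most $3$.
A split adds to $Y$ the centered version of $r\log B+s\log(1-B)$. Its variance is
\[
r^2\Psi'(r)+s^2\Psi'(s)-(r+s)^2\Psi'(r+s)\le2,
\]
because $1/x\le\Psi'(x)\le1/x+1/x^2$.
By \eqref{HR}, the first stage contributes $O_P(K_n^{2/3})$.
Given the first stage, the contribution of the second has mean zero and variance at most $2K_nM\le4K_n^{4/3}$.
Hence $Y(\cP)=O_P(K_n^{2/3})$.

Call a cell \emph{stopped} if it is not active but all its ancestors are.
The stopped cells form a partition with at most $K_n$ members, and $\cP$ refines it.
We have $|e_i|\le\omega_I$ for $i\in I\in\cP$, and $\sum_{I\in\cP}\omega_I=V_n$.
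So the ranks in stopped cells of level below $\kappa^2$, together with the last ranks of the cells of $\cP$, contribute at most $(\kappa^2+1)V_n$ to $\sum|e_i|$.

A stopped cell $I$ of level $m\ge\kappa^2$ is not flagged, so $\sqrt m\,\omega_I\le\kappa+z_{I^-}+z_{I^+}$ by \eqref{sandwich}.
The cells $I'\in\cP$ inside it satisfy $|I'|-1\le m/M$ and $\sum\omega_{I'}^2\le\omega_I^2$.
Summing over all such $I$ and $I'$, and using \eqref{noise} and Step 3, we get
\[
\Sigma:=\sum_{I'}(|I'|-1)\omega_{I'}^2\le\frac CM\Big(K_n+\sum_{\mathcal T}z_I^4\Big)=O_P(K_n^{2/3}).
\]
Given all revealed order statistics, the $|I'|-1$ remaining terms in each $I'$ are, up to their order, independent and bounded by $\omega_{I'}$, independently across cells.
Their mean is the Kullback--Leibler divergence $\mathrm{KL}$ of the normalized restriction of $f$ from the uniform density on the same interval.
Bounding it by the symmetrized divergence and using Pinsker's inequality gives $\mathrm{KL}\le\omega_{I'}(\mathrm{KL}/2)^{1/2}$, so $0\le\mathrm{KL}\le\omega_{I'}^2$.
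The sum of all remaining terms thus has conditional mean and variance in $[0,\Sigma]$. We conclude that
\[
S_n-\hat S_n=O_P(K_n^{2/3}+V_n).
\]

By Lemma~\ref{le:aic}, $4(L_n-\hat L_n)=S_n-\hat S_n+O_P(\sqrt{dw}+V_n)$.
This is $O_P(\Delta_n)$ by Step 3 and Lemma~\ref{le:dw}.
The statements about $K_n$ follow from Steps 2 and 3, Lemmas~\ref{le:dw} and~\ref{le:lower}, and $\E L_n\le Cd$.
\end{proof}

Let $\cF_0$ be the class of $f\in\cF$ that vanish outside $(0,1]$ and satisfy $1/2\le f\le2$ there. For $0<\alpha<1$ define a radius $r_n$ by
\[
nr_n^2=\min\big\{1.7D_n+\log(1/\alpha),\ (\hat L_n+C_{\alpha/2}\Delta_n)_+\big\}.
\]

\begin{cor}\label{cor}
Fix $\alpha$. For all $n\ge4$ and $f\in\cF$ we have $\p(H(\hat f_n,f)\le r_n)\ge1-\alpha$. Furthermore:
\begin{itemize}
\item[(i)] $r_n=O_P(H(\hat f_n,f))$, uniformly over $\cF$.
\item[(ii)] If $\E[X_1^\varepsilon+X_1^{-\varepsilon}]<\infty$ for some $\varepsilon>0$, then $\hat L_n/L_n\to1$ and $r_n/H(\hat f_n,f)\to1$ in probability.
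\item[(iii)] Uniformly over $\cF_0$, both $\hat L_n-L_n$ and $nr_n^2-L_n$ are $O_P(L_n^{2/3})$, and $L_n^{2/3}=O_P(n^{2/9})$.
\end{itemize}
\end{cor}

\begin{proof}
The coverage and (i) follow from the two theorems. So does $nr_n^2-L_n=O_P(\Delta_n)$, because $\Delta_n\ge1$.
If $\ell$ is bounded, then $W_n\le\sup\ell-\inf\ell+O_P(1)$. This gives (iii).

For (ii), note that $\Delta_n/L_n=O_P(d^{-1/3}+(W_n/d)^{1/2}+W_n/d)$ and $d\to\infty$. It remains to show that $W_n/d\to0$ in probability.
This is clear if $\ell$ is bounded.
Otherwise, for every $k$ there are $k$ disjoint dyadic intervals with $0<\omega(J)<\infty$.
In each of them, pass repeatedly to the child with the larger $\omega$.
Along the resulting chain $\omega(J)/|J|$ does not decrease, so the chain contains at least $\frac13\log_2n-O(1)$ rough intervals.
Hence $d/\log n\to\infty$. The moment condition implies that $W_n/\log n$ is bounded in probability.
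\end{proof}

The rate in part (iii) cannot be improved.

\begin{theo}\label{th:lower}
There is a $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\cF_0}\ \p\big(|T-L_n|\ge cn^{2/9}\big)\ge\frac13,
\]
where the infimum is over all statistics $T=T(X_1,\dots,X_n)$.
The same holds if $\cF_0$ is replaced by its subclass of densities that are infinitely differentiable on $[0,1]$ with $f'<0$.
\end{theo}

\begin{proof}
We compare a density with many small jumps to one in which each jump is divided into two nearby halves.
Let $k=\lfloor n^{1/3}\rfloor$, $\epsilon=1/(10k)$ and $\delta=c_0k^{-1/3}$, with $c_0\le1/4$ chosen below.
On the $j$th block $((j-1)/k,j/k]$ put
\[
f_0(x)=c_j=1+\frac{k+1-2j}{4k},\qquad f(x)=c_j\{1+\epsilon g_j(kx-j+1)\},
\]
where $g_j$ is non-increasing on $(0,1]$, with $\int g_j=0$ and $|g_j|\le1$.
Since $c_j-c_{j+1}\ge\epsilon(c_j+c_{j+1})$, we have $f\in\cF_0$.
Let $\sigma_\tau(y)=\1_{\{y\le\tau\}}-\tau$ and, for $|a|\le1$,
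\[
g_{\tau,a}=\tfrac12(\sigma_{\tau-\delta}+\sigma_{\tau+\delta})+ah_\tau,\qquad h_\tau=\tfrac12(\sigma_{\tau+\delta}-\sigma_{\tau-\delta}).
\]
Then $\|h_\tau\|_1\le2\delta$ and $\langle h_\tau,h_{\tau'}\rangle=\frac14(2\delta-|\tau-\tau'|)_+-\delta^2$.
We define two priors, under both of which the $g_j$ are independent.
With probability $1/2$ we take $g_j=0$. Otherwise $g_j=g_{\tau,a}$, with $\tau$ uniform on $[1/4,3/4]$.
Under prior $0$ we take $a=0$, and under prior $1$ we let $a$ be an independent random sign.

The block labels of the observations have the same law for all these $f$, and given the labels the blocks are independent.
With probability tending to one, every block contains at most $2n/k$ observations.
Consider a block with $m\le2n/k$ observations, so that $m\epsilon^2\le C$.
Let $p_0$ and $p_1$ be the mixture densities on $(0,1]^m$ of their rescaled positions. Both are at least $1/2$.
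Put $\Phi(y)=(1+\epsilon^2y)^m$ and $\gamma(a,b)=\langle g_{\tau,a},g_{\tau',b}\rangle$, and let $\mathsf D\varphi=\frac12\varphi(1)+\frac12\varphi(-1)-\varphi(0)$. With $\tau'$ an independent copy of $\tau$,
\[
\int(p_1-p_0)^2=\tfrac14\E\big[\mathsf D_a\mathsf D_b\,\Phi(\gamma(a,b))\big]\le\E\sup_{|a|,|b|\le1}\big|\partial_a^2\partial_b^2\,\Phi(\gamma)\big|.
\]
The function $\gamma$ is affine in each variable, with $|\gamma_a|,|\gamma_b|\le2\delta$ and $\gamma_{ab}=\langle h_\tau,h_{\tau'}\rangle$.
The first four derivatives of $\Phi$ are bounded by $C$ on $[-1,1]$. Hence
\[
\big|\partial_a^2\partial_b^2\Phi(\gamma)\big|=\big|\Phi^{(4)}\gamma_a^2\gamma_b^2+4\Phi'''\gamma_a\gamma_b\gamma_{ab}+2\Phi''\gamma_{ab}^2\big|\le C\big(\delta^4+\delta^2\1_{\{|\tau-\tau'|\le2\delta\}}\big),
\]
and so $H^2(p_0,p_1)\le C\delta^3$. Over all blocks, the squared Hellinger distance is at most $Ck\delta^3=Cc_0^3$.
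We choose $c_0$ so that the two mixture laws of the sample are at total variation distance at most $1/10+o(1)$.

Now let $\Theta=\sum_{i=1}^n\log(f/f_0)(X_i)$. Given $f$, its variance is at most $Cn\epsilon^2\le Ck$, and its mean is
\[
\frac{n\epsilon^2}{2k}\sum_{j=1}^kc_j\|g_j\|_2^2+O(n\epsilon^3).
\]
The remainder is $O(1)$, and the first term has variance at most $Ck$ under either prior.
So under prior $i$ we have $\Theta=\theta_i+O_P(n^{1/6})$, for constants $\theta_0$ and $\theta_1$ with
\[
\theta_1-\theta_0=\tfrac14n\epsilon^2(\delta/2-\delta^2)\ge c_1n^{2/9}.
\]
On $\cF_0$, both $V_n$ and $w$ are bounded and $d\le Cn^{1/3}$, by Lemma~\ref{le:dw}. Lemma~\ref{le:aic} then gives, under prior $i$,
\[
4L_n=D_n-\sum_{j=2}^{n-1}\log\frac{\hat f_n(X_{(j)})}{f_0(X_{(j)})}+\theta_i+O_P(n^{1/6}).
\]
The first two terms on the right are observable.
A statistic $T$ therefore defines a test between the priors that is correct whenever $|T-L_n|<c_1n^{2/9}/10$, apart from an event of vanishing probability.
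The two error probabilities of any test add up to at least $9/10-o(1)$. This proves the first claim.

Each $f$ above is an $L_1$-limit of members of the smooth subclass.
For fixed $n$, along such a sequence, the law of the sample converges in total variation and $L_n$ converges uniformly in the sample. The second claim follows after halving $c$.
\end{proof}

\section{Discussion}\label{sec:disc}
Inequality \eqref{tail} is fully explicit: the Hellinger ball around $\hat f_n$ with squared radius $(1.7D_n+\log10)/n$ has coverage at least $95\%$, whatever the sample size and the density.
The coefficient of $D_n$ in \eqref{tail} cannot be taken below one.
Indeed, let $f$ be proportional to $\min(1,1/x)$ on $(0,e^t]$.
Its Hellinger affinity with the uniform density on any interval $(0,b]$ is at most $2/\sqrt t$, and $\hat f_n$ is a mixture of at most $n$ such densities. Hence $L_n\to n\ge D_n$ as $t\to\infty$.
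For smooth strictly decreasing densities, on the other hand, the results of \cite{lm} and \cite{gro11} combine to give $L_n/D_n\to1/16$.
So no ball whose squared radius is a fixed affine function of $D_n$, divided by $n$, can be both honest over $\cF$ and asymptotically exact.
The spacing term in $\hat L_n$ supplies the missing information.

In the setting of \cite{lm}, three scales now appear. The squared Hellinger loss is of order $n^{-2/3}$, it can be estimated uniformly to within $n^{-7/9}$, and it fluctuates at order $n^{-5/6}$.
By Theorem~\ref{th:lower}, for any honest ball around $\hat f_n$ with $\alpha<1/3$ there are densities in $\cF_0$ at which the squared radius exceeds the squared loss by $cn^{-7/9}$ with probability bounded away from zero.
The ball of Corollary~\ref{cor} is therefore rate optimal in its second-order term as well.
The lower bound does not exclude faster rates when bounds on the derivatives of $f$ are given in advance.

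We have not computed the absolute constants $\kappa$ and $C_\alpha$ in Theorem~\ref{th:main}, and we do not claim that the dependence of $\Delta_n$ on $W_n$ is optimal.
The results concern density estimation only.
Lemma~\ref{le:identity} uses the structure of an independent sample, and we leave open whether a similar identity holds under censoring or for the log-concave maximum likelihood estimator.

\end{document}
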